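# A REDUNDANT CONSTRAINT THAT FORCES STRONG CONVERGENCE OF PROJECTION AND SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix an orthonormal basis of a real Hilbert space. To a problem with unknown $x$ we adjoin a second vector $m$ and the coordinatewise constraint $|x|\le m$. This excludes no solution, and the projection onto it is explicit. We show that it turns weak convergence into strong convergence with no change to the algorithm. Consider any splitting method with constant scalar coefficients and finitely many stored vectors that accesses one maximal monotone operator by a single resolvent call per iteration. Suppose that the outputs of this call converge weakly to a solution for all solvable problems and all starting points. We prove that they converge in norm when the call is used for the new constraint. We also obtain norm convergence on the enlarged problem for block-iterative methods with finitely many sets and arbitrary weights with divergent sums, for Cesàro means of nonexpansive mappings, and for FISTA. Distances to the solution set and residuals change by a factor arbitrarily close to one. In infinite dimensions, finitely many additional real variables cannot replace $m$.

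*Key Words:* convex feasibility problem; strong convergence; operator splitting; nonexpansive mapping; variational inequality.

*Mathematics Subject Classification:* 47J25, 47H05, 47H09, 90C25.

## 1 Introduction and Preliminaries

Let $C_1,\dots,C_r$ be closed convex subsets of a real Hilbert space $H$. The convex feasibility problem asks for

$$z\in C_1\cap\dots\cap C_r. \tag{1.1}$$

Taking normal cones turns it into a special case of the monotone inclusion

$$0\in B_1z+\dots+B_rz. \tag{1.2}$$

We write $P_C$ and $N_C$ for the projection onto a closed convex set $C$ and its normal cone, $F(T)$ for the fixed point set of $T$, and $J_{\lambda B}=(I+\lambda B)^{-1}$. A mapping $A$ is $\mu$-inverse-strongly monotone when $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ on its domain. We put $VI(C,A)=\{z\in C:-Az\in N_C(z)\}$.

Li [23] treated (1.1) for solution sets of variational inequalities together with a fixed point set.

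**Theorem L.** *Let $A_i:C\to H$ be $\mu_i$-inverse-strongly monotone, let $S:C\to C$ be nonexpansive, and suppose that $\mathcal F=F(S)\cap\bigcap_{i=1}^rVI(C,A_i)\ne\emptyset$. Take $u,x_1\in C$, $\lambda_i\in(0,2\mu_i)$, and positive weights $\eta_i$ with sum one. Put*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS\sum_{i=1}^r\eta_iP_C(x_n-\lambda_iA_ix_n), \tag{1.3}$$

*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum one, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n$ stays away from $0$ and $1$. Then $x_n\to P_{\mathcal F}u$ in norm.*

The anchor term $\alpha_nu$, which goes back to Halpern [16], is there because the basic methods of the subject may converge only weakly. This happens for the proximal point algorithm [15], alternating projections [18], averaged projections [8], the Douglas–Rachford method [13], and Cesàro means of firmly nonexpansive iterates [9]. Projections applied in an unrestricted order can diverge in norm even for three subspaces [20].

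The established general remedies alter the algorithm. One inserts a vanishing anchor or Tikhonov term, as in (1.3) and [11], or one projects a fixed vector onto intersections of half-spaces, as in the weak-to-strong principle of Bauschke and Combettes [7] and in [6]. The altered algorithm needs its own analysis and may be much slower. For instance, with $p=P_{\mathcal F}u$, the recursion (1.3) gives

$$\alpha_n\|u-p\|\le\|x_{n+1}-p\|+\|x_n-p\|.$$

Hence $\sum\|x_n-p\|=\infty$ whenever $u\notin\mathcal F$, however well conditioned the problem is.

Scheme (1.3) applies two things to the parallel step: the mapping $S$, which imposes one more constraint, and the anchor. This suggests asking whether a constraint can do the work of the anchor. A compact constraint set would do so [5], but we cannot choose one without knowing where a solution lies.

We show that, after adding a second variable, a single cone works for all solvable problems:

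$$K=\{(x,m):|x|\le m\text{ in every coordinate}\}.$$

Our main result, Theorem 2.1, concerns all weakly convergent stationary splitting methods that handle $K$ by one resolvent call per iteration. It says that all of them converge strongly on the enlarged problem. It assumes neither Fejér monotonicity nor a Lyapunov function nor any sign condition on the coefficients.

Theorem 2.2 shows that the finite-dimensional theorem of Aharoni and Censor [1], in the form with arbitrary divergent weights, holds in norm for the enlarged feasibility problem. Corollary 2.3 removes the anchor from (1.3) and gives a linear rate under an error bound. Theorem 2.4 treats Cesàro means and FISTA. For FISTA on the original problem, weak convergence is known [12, 19], and strong convergence is known in special cases such as affinely constrained quadratics [3].

The price is one more vector for each stored vector, and access to coordinates in some orthonormal basis. Unlike the limit in Theorem L, our limit need not be the solution nearest to a prescribed point.

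Several ingredients are familiar. Product space reformulations go back to Pierra [25]. Lattice order was used for norm convergence of special alternating projections in [4]. The constraint $|x|\le m$ is standard in $\ell_1$ minimization, and the update of $m$ below has the form of isotropic hardening in plasticity [17]. Describing an algorithm by a transfer function is also standard [21]. I am not aware of an earlier use of this cone to force strong convergence.

**The enlarged space.** Fix an orthonormal basis $(e_j)_{j\in J}$ of $H$ and write $x(j)=\langle x,e_j\rangle$. Inequalities, moduli, positive parts and maxima of vectors are coordinatewise. Choose weights $\kappa_j$ with $\inf_j\kappa_j>0$, and let

$$V=\Big\{m\in H:\ \|m\|_V^2:=\sum_j\kappa_jm(j)^2<\infty\Big\}.$$

The main case is that of *constant weights*, $\kappa_j=\kappa>0$. Then $V=H$, and convergence in $V$ is ordinary strong convergence. Unbounded weights give convergence in a stronger norm, with the same proofs. Put

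$$\mathbf H=H\times V,\qquad \|(x,m)\|^2=\|x\|^2+\|m\|_V^2,\qquad K=\{(x,m)\in\mathbf H:|x|\le m\}.$$

The set $K$ is a closed convex cone contained in $V\times V$. We call $m$ the *slack* of $(x,m)$.

For $Z\subset H$ let $Z^\sharp=(Z\times V)\cap K$. This set is nonempty exactly when $Z$ meets $V$. For an operator $B$ on $H$ let

$$\mathbf B(x,m)=Bx\times\{0\}.$$

Passing from $B$ to $\mathbf B$ preserves maximal monotonicity, Lipschitz constants, and constants of inverse-strong monotonicity. Moreover $J_{\lambda\mathbf B}(x,m)=(J_{\lambda B}x,m)$.

**Lemma 1.1.** *If $(x',m')=P_K(x,m)$, then*

$$m'(j)=\max\Big\{0,\ m(j),\ \frac{|x(j)|+\kappa_jm(j)}{1+\kappa_j}\Big\},\qquad x'=\max\{-m',\min\{x,m'\}\}. \tag{1.4}$$

*In particular $m'\ge m$. Every normal vector $(v,v')$ to $K$ satisfies $|v(j)|\le-\kappa_jv'(j)$ for all $j$.*

**Proof.** The projection problem separates over $j$. For a given $t=m'(j)\ge0$, the best $x'(j)$ is the one in (1.4). It remains to minimize $(|x(j)|-t)_+^2+\kappa_j(t-m(j))^2$ over $t\ge0$, which gives the stated value.

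Since $K+(\pm e_j,e_j)\subset K$, a normal vector satisfies $\pm v(j)+\kappa_jv'(j)\le0$. ∎

**Lemma 1.2.** (a) *If $D\subset V$ is relatively compact in $V$, then so is $\{x:|x|\le m\text{ for some }m\in D\}$.*

(b) *A bounded nondecreasing sequence in $V$ converges in $V$.*

(c) *Let $R_n:\mathbf H\to K$ be any mappings that do not decrease the slack. Let $\theta_n\ge0$, $\mathbf x_{-1}=\mathbf x_0$, and*

$$\mathbf x_{n+1}=R_n\big(\mathbf x_n+\theta_n(\mathbf x_n-\mathbf x_{n-1})\big).$$

*If $\{\mathbf x_n\}$ is bounded in $\mathbf H$, then $\{\mathbf x_n\}_{n\ge1}$ is relatively compact in $V\times V$.*

**Proof.** A subset of $V$ is relatively compact exactly when it is bounded and its tails outside finite sets of coordinates are uniformly small. Domination preserves both properties, which proves (a).

In (b), the coordinatewise limit $m$ belongs to $V$ by Fatou's lemma. Dominated convergence then applies to $0\le m-m_n\le m-m_0$.

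In (c), the slacks satisfy $m_{n+1}-m_n\ge\theta_n(m_n-m_{n-1})$, so they are nondecreasing by induction. Now apply (b) and (a). ∎

We shall also use the following consequence of the continuous inclusion $V\subset H$. A sequence that is relatively compact in $V\times V$ and weakly convergent in $\mathbf H$ converges in $V\times V$.

The next lemma shows that the enlarged problem is equivalent to the original one, also quantitatively.

**Lemma 1.3.** *Let $B$ be a set-valued operator on $H$. The zero set of $\mathbf B+N_K$ is $(B^{-1}0)^\sharp$. For constant weights, every nonempty $Z\subset H$ and every $\mathbf x=(x,m)\in K$ satisfy*

$$d(x,Z)\le d(\mathbf x,Z^\sharp)\le\sqrt{1+\kappa}\;d(x,Z), \tag{1.5}$$

$$d\big(0,(\mathbf B+N_K)\mathbf x\big)\le d(0,Bx)\le\sqrt{1+\kappa}\;d\big(0,(\mathbf B+N_K)\mathbf x\big). \tag{1.6}$$

**Proof.** By Lemma 1.1, a normal vector with zero slack is zero. This gives the first assertion.

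The left inequalities are clear. For $z\in Z$, the point $(z,\max\{m,|z|\})$ lies in $Z^\sharp$, and $(|z|-m)_+\le|z-x|$. This proves (1.5).

If $y\in Bx$ and $(v,v')\in N_K(\mathbf x)$, then $\|v\|\le\kappa\|v'\|$. Therefore

$$\|y\|\le\|y+v\|+\kappa\|v'\|\le\sqrt{1+\kappa}\,\big(\|y+v\|^2+\kappa\|v'\|^2\big)^{1/2},$$

which proves (1.6). ∎

Three published results will be used.

**Lemma 1.4** (Baillon [2]). *If a nonexpansive self-mapping of a Hilbert space has a fixed point, then the Cesàro means of each orbit converge weakly to a fixed point.*

**Lemma 1.5** (Beck and Teboulle [10, Section 4]; their proof is valid in Hilbert spaces). *Let $\Phi=f+g$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. Put $t_1=1$, $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$, $\theta_0=0$, and $\theta_n=(t_n-1)/t_{n+1}$ for $n\ge1$. Define FISTA by $x_{-1}=x_0$ and*

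$$x_{n+1}=\operatorname{prox}_{g/L}\,(I-L^{-1}\nabla f)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

*Let $v_n=x_{n-1}+t_n(x_n-x_{n-1})$. For every minimizer $z$ of $\Phi$, the numbers*

$$E_n(z)=\frac{2t_n^2}{L}\big(\Phi(x_n)-\min\Phi\big)+\|v_n-z\|^2,\qquad n\ge1,$$

*are nonincreasing and at most $\|x_0-z\|^2$.*

**Lemma 1.6** (Hundal [18]). *There are two closed convex subsets of $\ell_2$, both containing $0$, and a starting point whose alternating projections do not converge in norm.*

## 2 Main results

We first specify the methods covered by the main theorem. They address inclusions

$$0\in B_0x+B_1x+\dots+B_rx. \tag{2.1}$$

Here $B_0$ ranges over all maximal monotone operators. For each $i\ge1$, the operator $B_i$ ranges over a prescribed class. This is either all maximal monotone operators, or all everywhere defined $\mu_i$-inverse-strongly monotone mappings, or all everywhere defined monotone $L_i$-Lipschitz mappings.

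A *stationary splitting method* updates a state $s_n$, consisting of $q$ vectors, by a fixed finite list of instructions. Each instruction does one of the following:

- forms a linear combination, with fixed real coefficients, of vectors already available;
- evaluates a resolvent $J_{\lambda B_i}$ with a fixed $\lambda>0$;
- evaluates an operator $B_i$ from one of the two single-valued classes.

We require that $B_0$ occur in exactly one instruction, a resolvent evaluation. Its output in iteration $n$ is the *shadow* $p_n$. The other operators may be evaluated any number of times. This model is a variant of that of Ryu [26].

The method is *weakly convergent* if $p_n$ converges weakly to a solution of (2.1) in every real Hilbert space, for all admissible operators for which a solution exists, and from every initial state. We do not assume that the states are bounded.

With the usual constant parameters, examples are the forward–backward method, the Douglas–Rachford method [22, 27] and its product space form for any number of operators, and the methods of Tseng [28], Davis and Yin [14], and Malitsky and Tam [24].

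**Theorem 2.1.** *Take any weakly convergent stationary splitting method. Let $B_1,\dots,B_r$ be admissible operators on $H$ such that (1.2) has a solution in $V$. Apply the method, from any initial state, to*

$$0\in N_K(\mathbf x)+\mathbf B_1\mathbf x+\dots+\mathbf B_r\mathbf x \tag{2.2}$$

*in $\mathbf H$, with $N_K$ in the role of $B_0$. Then the shadows $(x_n,m_n)$ converge in $V\times V$, and $\lim x_n$ solves (1.2). In particular, for constant weights, $x_n$ converges strongly to a solution whenever (1.2) is solvable.*

**Proof.** There are four steps. The idea is that the slack does not see $B_1,\dots,B_r$. It therefore obeys a linear recursion, whose properties can be read off from scalar test problems.

*Step 1. A formula for the shadows.*

Call $J_{\lambda B_i}w-w$ the increment of a resolvent evaluation, and $B_iw$ the increment of a direct evaluation. By induction over the instructions, every vector formed in an iteration is a fixed linear combination of the entries of the state and the increments obtained so far.

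Let $g_n$ be the increment of $B_0$ in iteration $n$. There are thus $M\in\mathbb R^{q\times q}$ and $b,c\in\mathbb R^q$, depending only on the method, such that

$$p_n=c^\top s_n+g_n+a_n,\qquad s_{n+1}=Ms_n+bg_n+d_n.$$

Here $a_n$ and the entries of $d_n$ are linear combinations of increments of $B_1,\dots,B_r$. Set $h_0=1$ and $h_l=c^\top M^{l-1}b$ for $l\ge1$. Iterating gives

$$p_n=c^\top M^ns_0+\sum_{k=0}^nh_{n-k}\,g_k+a_n', \tag{2.3}$$

where $a_n'$ is again a linear combination of increments of $B_1,\dots,B_r$.

*Step 2. The rows $c^\top M^n$ are bounded. The function $G(\zeta)=\sum_{l\ge0}h_l\zeta^l$ is holomorphic and has no zeros in the open unit disc, and*

$$\delta:=\inf_{0\le\zeta<1}(1-\zeta)G(\zeta)>0. \tag{2.4}$$

Run the method in $\mathbb R$ with $B_1=\dots=B_r=0$. These operators are admissible, and $a_n'=0$.

First take $B_0=0$. Then $p_n=c^\top M^ns_0$ converges for every $s_0\in\mathbb R^q$. Hence the rows $c^\top M^n$ and the numbers $h_l$ are bounded, and $G$ is holomorphic in the disc. It is also rational, because it equals $1+\zeta c^\top(I-\zeta M)^{-1}b$ near $0$.

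Next let $\lambda$ be the parameter in the resolvent of $B_0$. For $t>0$ take $B_0p=t(p-1)/\lambda$ and $s_0=0$. Then $g_n=-\lambda B_0p_n=t(1-p_n)$. The only solution is $1$, so $p_n\to1$.

Thus $P(\zeta)=\sum p_n\zeta^n$ converges in the disc, and (2.3) reads $P=tG\cdot\big((1-\zeta)^{-1}-P\big)$. Equivalently,

$$\big(1+tG(\zeta)\big)\big(1-(1-\zeta)P(\zeta)\big)=1,\qquad|\zeta|<1. \tag{2.5}$$

By Abel's theorem, the second factor tends to $0$ as $\zeta\uparrow1$. So the rational function $G$ has a pole at $1$, and in particular it is not constant.

As $t>0$ is arbitrary, (2.5) also shows that $G$ takes no negative real value in the disc. By the open mapping theorem it does not take the value $0$.

Since $G(0)=1$, the function $(1-\zeta)G(\zeta)$ is continuous and positive on $[0,1)$. Because of the pole, its limit at $1$ is positive or infinite. This proves (2.4).

*Step 3. In the run on (2.2), the slacks of the increments $g_k$ have a sum in $V$.*

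Let $\tau_k$ be the slack of $g_k$. Every resolvent of $N_K$ equals $P_K$, so $\tau_k\ge0$ by Lemma 1.1. All increments of $\mathbf B_1,\dots,\mathbf B_r$ have zero slack. Taking slacks in (2.3) therefore gives

$$m_n=\nu_n+\sum_{k=0}^nh_{n-k}\tau_k, \tag{2.6}$$

where $\nu_n$ is the slack of $c^\top M^ns_0$. By Step 2, $|\nu_n|\le\nu$ for a fixed $\nu\in V$, namely a multiple of the sum of the moduli of the $q$ initial slacks.

Problem (2.2) is admissible, and it is solvable by Lemma 1.3. Its shadows therefore converge weakly in $\mathbf H$. Hence

$$\Lambda:=\sup_n\|m_n-\nu_n\|_V<\infty.$$

For each coordinate $j$, (2.6) gives the identity of formal power series

$$\sum_{k\ge0}\tau_k(j)\zeta^k=\frac1{G(\zeta)}\sum_{n\ge0}\big(m_n(j)-\nu_n(j)\big)\zeta^n.$$

The right side is holomorphic in the disc by Step 2. So the left side converges there to the same value. Since $\tau_k\ge0$, we obtain, for $0\le\zeta<1$ and every $N$,

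$$\Big\|\sum_{k=0}^N\zeta^k\tau_k\Big\|_V\le\frac1{G(\zeta)}\Big\|\sum_{n\ge0}\zeta^n(m_n-\nu_n)\Big\|_V\le\frac{\Lambda}{(1-\zeta)G(\zeta)}\le\frac\Lambda\delta.$$

Let $\zeta\uparrow1$. Lemma 1.2(b) then shows that $\tau=\sum_k\tau_k$ converges in $V$.

*Step 4. Conclusion.*

The shadows lie in $K$. By (2.6) and Step 3,

$$|x_n|\le m_n\le\nu+\big(\sup_l|h_l|\big)\,\tau\qquad\text{for all }n.$$

The right side is a fixed element of $V$, so Lemma 1.2(a) makes the shadows relatively compact in $V\times V$. They converge weakly in $\mathbf H$ to a solution of (2.2), and hence converge to it in $V\times V$. By Lemma 1.3, its first component solves (1.2). ∎

For feasibility problems we can dispense with stationarity. Consider mappings $T:H\to H$ such that, for some $\rho>0$,

$$\|Tx-z\|^2\le\|x-z\|^2-\rho\|Tx-x\|^2\qquad(x\in H,\ z\in F(T)). \tag{2.7}$$

Projections satisfy (2.7) with $\rho=1$. As in [23], $I-T$ is *closed at zero* if $x_n\to x$ and $x_n-Tx_n\to0$, both in norm, imply $Tx=x$. Every continuous $T$ has this property. Demiclosedness will not be needed.

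**Theorem 2.2.** *Let $T_1,\dots,T_r$ satisfy (2.7), let each $I-T_i$ be closed at zero, and suppose that $\mathcal F=\bigcap_iF(T_i)$ meets $V$. Put $\mathbf T_0=P_K$ and $\mathbf T_i(x,m)=(T_ix,m)$ for $i\ge1$. From any $\mathbf x_0\in\mathbf H$ define*

$$\mathbf x_{n+1}=\sum_{i=0}^r\eta_{n,i}\mathbf T_i\mathbf x_n,$$

*where*

(i) *$\eta_{n,i}\ge0$ and $\sum_{i=0}^r\eta_{n,i}=1$ for every $n$;*

(ii) *$\sum_n\eta_{n,i}=\infty$ for every $0\le i\le r$.*

*Then $\mathbf x_n$ converges strongly in $\mathbf H$ to a point $(z,m)\in\mathcal F^\sharp$. The first component of $P_K\mathbf x_n$ converges to $z$ in $V$.*

**Proof.** We use three steps.

*Step 1. The basic estimate.*

We may take a common $\rho\le1$. Then all $\mathbf T_i$ satisfy (2.7), all $I-\mathbf T_i$ are closed at zero, and their common fixed point set is $\mathcal F^\sharp$. Put

$$\delta_n=\sum_{i=0}^r\eta_{n,i}\|\mathbf T_i\mathbf x_n-\mathbf x_n\|^2.$$

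By convexity,

$$\|\mathbf x_{n+1}-\mathbf z\|^2\le\|\mathbf x_n-\mathbf z\|^2-\rho\delta_n\qquad(\mathbf z\in\mathcal F^\sharp). \tag{2.8}$$

Thus $\{\mathbf x_n\}$ is bounded and $\sum\delta_n<\infty$.

*Step 2. There is a strong cluster point.*

No $\mathbf T_i$ decreases the slack. By Lemma 1.2(b), the slacks of $\mathbf x_n$ converge in $V$.

Condition (ii) for $i=0$ and $\sum\delta_n<\infty$ give a subsequence along which $P_K\mathbf x_n-\mathbf x_n\to0$. Along it, the points $P_K\mathbf x_n\in K$ have convergent slacks, so they form a relatively compact set by Lemma 1.2(a). Hence $\{\mathbf x_n\}$ has a strong cluster point $\bar{\mathbf x}$.

*Step 3. The cluster point is a solution and is the limit.*

This is the argument familiar from finite dimensions; compare [1]. Suppose that $\mathcal I=\{i:\mathbf T_i\bar{\mathbf x}\ne\bar{\mathbf x}\}$ is nonempty. By closedness there is $\varepsilon>0$ such that

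$$\|\mathbf T_i\mathbf x-\mathbf x\|\ge\varepsilon\qquad\text{whenever } i\in\mathcal I\text{ and }\|\mathbf x-\bar{\mathbf x}\|\le\varepsilon.$$

The mappings with $i\notin\mathcal I$ do not increase the distance to $\bar{\mathbf x}$. So $\|\mathbf x_n-\bar{\mathbf x}\|\le\varepsilon$ implies

$$\|\mathbf x_{n+1}-\bar{\mathbf x}\|\le\|\mathbf x_n-\bar{\mathbf x}\|+\sum_{i\in\mathcal I}\eta_{n,i}\|\mathbf T_i\mathbf x_n-\mathbf x_n\|\le\|\mathbf x_n-\bar{\mathbf x}\|+\frac{\delta_n}\varepsilon.$$

Choose $N$ with $\|\mathbf x_N-\bar{\mathbf x}\|+\varepsilon^{-1}\sum_{n\ge N}\delta_n\le\varepsilon$. By induction, $\|\mathbf x_n-\bar{\mathbf x}\|\le\varepsilon$ for all $n\ge N$. But then $\delta_n\ge\varepsilon^2\eta_{n,i}$ for $i\in\mathcal I$ and $n\ge N$, contrary to (ii).

Thus $\bar{\mathbf x}\in\mathcal F^\sharp$, and (2.8) with $\mathbf z=\bar{\mathbf x}$ gives $\mathbf x_n\to\bar{\mathbf x}$. Finally $P_K\mathbf x_n\to\bar{\mathbf x}$ in $\mathbf H$, and Lemma 1.2(a) improves this to convergence in $V\times V$. ∎

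In particular, take constant weights and a solvable problem (1.1). Successive projections onto

$$K,\quad C_1\times V,\quad\dots,\quad C_r\times V$$

converge in norm in every order that uses each set infinitely often. Without $K$ this fails, by [18, 20].

We now return to (1.3).

**Corollary 2.3.** *Let $C,A_i,S,\lambda_i,\eta_i$ and $\mathcal F\ne\emptyset$ be as in Theorem L. Fix $\beta\in(0,1)$ and $\kappa>0$, and put $\rho=\beta/(1-\beta)$ and*

$$U=\beta I+(1-\beta)S\sum_{i=1}^r\eta_iP_C(I-\lambda_iA_i)P_C.$$

*From $x_0\in H$ and $m_0=|x_0|$ define*

$$\begin{cases}y_n=Ux_n,\\ m_{n+1}=m_n+(|y_n|-m_n)_+/(1+\kappa),\\ x_{n+1}=\max\{-m_{n+1},\min\{y_n,m_{n+1}\}\}.\end{cases} \tag{2.9}$$

*Then $x_n$ converges strongly to some $z\in\mathcal F$, and*

$$\sum_{n\ge0}\|x_n-Ux_n\|^2\le\frac{1+\kappa}\rho\,d(x_0,\mathcal F)^2.$$

*If also $\|x_n-Ux_n\|\ge\sigma\,d(x_n,\mathcal F)$ for all $n$, where $0<\sigma\le\rho^{-1/2}$, then*

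$$\|x_n-z\|\le2\sqrt{1+\kappa}\,\Big(1-\frac{\rho\sigma^2}{1+\kappa}\Big)^{n/2}d(x_0,\mathcal F).$$

**Proof.** Let $T_i=P_C(I-\lambda_iA_i)P_C$, so that $F(T_i)=VI(C,A_i)$. Each of its three factors $R$ satisfies

$$\|Rx-Ry\|^2\le\|x-y\|^2-\rho_i\|(x-Rx)-(y-Ry)\|^2$$

on its domain, with $\rho_i=\min\{1,(2\mu_i-\lambda_i)/\lambda_i\}$. Adding the three inequalities shows that $T_i$ is nonexpansive and satisfies (2.7) with constant $\rho_i/3$.

If $Ux=x$ and $z'\in\mathcal F$, then

$$\|x-z'\|^2\le\sum_i\eta_i\|T_ix-z'\|^2\le\|x-z'\|^2-\sum_i\frac{\eta_i\rho_i}3\|T_ix-x\|^2.$$

So $T_ix=x$ for all $i$, and then $Sx=x$. Hence $F(U)=\mathcal F$. Since $U=\beta I+(1-\beta)N$ with $N$ nonexpansive, $U$ satisfies (2.7) with the stated $\rho$.

By (1.4), the recursion (2.9) is $\mathbf x_{n+1}=P_K(Ux_n,m_n)$ for the constant weights $\kappa$. Theorem 2.2, with $U$ and $P_K$ used alternately, gives convergence to a point $(z,m)\in\mathcal F^\sharp$.

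Let $D_n=d(\mathbf x_n,\mathcal F^\sharp)$. By (2.8),

$$D_{n+1}^2\le D_n^2-\rho\|x_n-Ux_n\|^2.$$

The distance to each point of $\mathcal F^\sharp$ is nonincreasing, so $\|x_n-z\|\le2D_n$. Finally $D_n^2\le(1+\kappa)d(x_n,\mathcal F)^2$ by (1.5). Both estimates follow. ∎

The next theorem treats two methods whose coefficients vary with $n$.

**Theorem 2.4.** (a) *Let $T:H\to H$ be nonexpansive with a fixed point in $V$, and let $R(x,m)=P_K(Tx,m)$. Then, for every $\mathbf x\in\mathbf H$, the means $n^{-1}\sum_{k=1}^nR^k\mathbf x$ converge in $V\times V$ to a point of $F(T)^\sharp$.*

(b) *Let $\Phi=f+g$ be as in Lemma 1.5, and suppose that its set $Z$ of minimizers meets $V$. Put $\mathbf f(x,m)=f(x)$, and let $\mathbf g(x,m)$ equal $g(x)$ on $K$ and $+\infty$ elsewhere. Let $\mathbf x_n=(x_n,m_n)$ be generated by FISTA for $\mathbf f+\mathbf g$. Then $x_n$ converges in $V$ to a point of $Z$, and*

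$$\Phi(x_n)-\min\Phi\le\frac{2L\,d(\mathbf x_0,Z^\sharp)^2}{(n+1)^2}\qquad(n\ge1).$$

*For constant weights and $\mathbf x_0\in K$, the numerator is at most $2L(1+\kappa)\,d(x_0,Z)^2$.*

**Proof.** (a) The mapping $R$ is nonexpansive. A point $(x,m)$ is fixed exactly when $(Tx-x,0)\in N_K(x,m)$, so $F(R)=F(T)^\sharp$ by Lemma 1.1. Orbits are therefore bounded.

By Lemma 1.2(c), the set $\{R^k\mathbf x:k\ge1\}$ is relatively compact in $V\times V$, and so is its convex hull. Now apply Lemma 1.4.

(b) Let $(x',m')=\operatorname{prox}_{\mathbf g/L}(x,m)$. The point $(x',\max\{m',m\})$ has the same value of $\mathbf g$ and is no farther from $(x,m)$. Uniqueness of the proximal point gives $m'\ge m$. The gradient step leaves the slack unchanged, so the iteration has the form in Lemma 1.2(c).

The minimizers of $\mathbf f+\mathbf g$ form $Z^\sharp$, and $(n+1)/2\le t_n\le n$. Lemma 1.5 and (1.5) give the stated bounds and show that $\{\mathbf v_n\}$ is bounded. Since

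$$\mathbf x_n=(1-t_n^{-1})\mathbf x_{n-1}+t_n^{-1}\mathbf v_n, \tag{2.10}$$

the sequence $\{\mathbf x_n\}$ is bounded too. Hence $\{\mathbf x_n\}_{n\ge1}$ is relatively compact in $V\times V$. Its cluster points lie in $Z^\sharp$ by lower semicontinuity.

Uniqueness of the cluster point follows by the argument of [12, 19]. If $\mathbf z$ and $\mathbf z'$ are cluster points, then $E_n(\mathbf z)-E_n(\mathbf z')$ converges, and hence so does $\langle\mathbf v_n,\mathbf z-\mathbf z'\rangle$. By (2.10) and $\sum t_n^{-1}=\infty$, the numbers $\langle\mathbf x_n,\mathbf z-\mathbf z'\rangle$ converge to the same limit. Passing to the two subsequences gives $\|\mathbf z-\mathbf z'\|^2=0$. ∎

The proximal step in (b) is (1.4) when $g=0$. It splits into two-variable problems when $g$ is a sum of functions of single coordinates. For other $g$ it may be harder to compute than the proximal mapping of $g$.

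The slack cannot be replaced by finitely many numbers, whatever convex constraint is used.

**Proposition 2.5.** *Let $H$ be infinite-dimensional, and let $K'\subset H\times\mathbb R^k$ be a closed convex set whose projection on $H$ is all of $H$. Then there are intersecting closed convex sets $C_1,C_2\subset H$ and a starting point for which the cyclic projections onto $C_1\times\mathbb R^k$, $C_2\times\mathbb R^k$ and $K'$ do not converge in norm.*

**Proof.** By a *disc* we mean a relatively open ball in an infinite-dimensional closed affine subspace of $H$. Let $Q\subset H\times\mathbb R^k$ be bounded, closed and convex, and suppose that its projection on $H$ contains a disc. We claim that $Q\supset\Delta\times\{m\}$ for some disc $\Delta$ and some $m\in\mathbb R^k$.

This is trivial for $k=0$. For $k\ge1$, delete the last coordinate. The image of $Q$ is convex and weakly compact, so by induction it contains a set $\Delta\times\{m'\}$. For $x\in\Delta$ write

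$$\{t:(x,m',t)\in Q\}=[\varphi(x),\psi(x)].$$

The functions $\varphi$ and $-\psi$ are bounded and convex on $\Delta$, hence continuous. If $\varphi<\psi$ at some point, then a constant lies between them on a smaller disc. Otherwise $\varphi=\psi$ is continuous and affine, so it is constant on a disc of codimension at most one in $\Delta$. This proves the claim.

The intersections of $K'$ with the closed balls of integer radius about $0$ have weakly compact projections, and these cover $H$. By Baire's theorem, one of the projections contains a ball. The claim now gives $\Delta\times\{m\}\subset K'$.

Place a scaled copy of the example in Lemma 1.6 in the affine hull of $\Delta$, with its origin at the centre of $\Delta$ and its starting point $x_0$ in $\Delta$. Projections onto its two sets do not increase the distance to the centre. The cyclic projections from $(x_0,m)$ therefore stay in $\Delta\times\{m\}$, where $P_{K'}$ is the identity. They reproduce Hundal's sequence, which does not converge in norm. ∎

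**Remark 2.6.** Let $H$ be $L^2$ of the $d$-dimensional torus with the real trigonometric basis. Give a basis function of frequency $\xi$ the weight $(1+|\xi|^2)^s$, where $s\ge0$. Then $V$ is the Sobolev space of order $s$. If the problem has at least one solution in this space, then the approximations in Theorems 2.1 and 2.4, and the projected ones in Theorem 2.2, converge in the Sobolev norm. For $s>d/2$ they therefore converge uniformly. The operators need not preserve smoothness, and no bound on the Sobolev norm of a solution has to be known.

## References

[1] R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, Linear Algebra Appl., 120 (1989), 165–175.

[2] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A-B, 280 (1975), A1511–A1514.

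[3] S. Bartz, H.H. Bauschke, Y. Gao and W.M. Moursi, Strong convergence of FISTA for affinely constrained convex quadratic minimization, arXiv:2604.01636.

[4] H.H. Bauschke and J.M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, Set-Valued Anal., 1 (1993), 185–212.

[5] H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev., 38 (1996), 367–426.

[6] H.H. Bauschke, J. Chen and X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639.

[7] H.H. Bauschke and P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res., 26 (2001), 248–264.

[8] H.H. Bauschke, E. Matoušková and S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal., 56 (2004), 715–738.

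[9] H.H. Bauschke and T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.

[10] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2 (2009), 183–202.

[11] R.I. Boţ, E.R. Csetnek and D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, Optim. Methods Softw., 34 (2019), 489–514.

[12] R.I. Boţ, J. Fadili and D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715.

[13] M.N. Bùi and P.L. Combettes, The Douglas–Rachford algorithm converges only weakly, SIAM J. Control Optim., 58 (2020), 1118–1120.

[14] D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal., 25 (2017), 829–858.

[15] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim., 29 (1991), 403–419.

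[16] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., 73 (1967), 957–961.

[17] W. Han and B.D. Reddy, Plasticity: Mathematical Theory and Numerical Analysis, Springer, New York, 1999.

[18] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal., 57 (2004), 35–61.

[19] U. Jang and E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.

[20] E. Kopecká and V. Müller, A product of three projections, Studia Math., 223 (2014), 175–186.

[21] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., 26 (2016), 57–95.

[22] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal., 16 (1979), 964–979.

[23] Y. Li, Iterative algorithm for a convex feasibility problem, An. Şt. Univ. Ovidius Constanţa, 18(1) (2010), 205–218.

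[24] Y. Malitsky and M.K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, Math. Program., 201 (2023), 231–262.

[25] G. Pierra, Decomposition through formalization in a product space, Math. Program., 28 (1984), 96–115.

[26] E.K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program., 182 (2020), 233–273.

[27] B.F. Svaiter, On weak convergence of the Douglas–Rachford method, SIAM J. Control Optim., 49 (2011), 280–287.

[28] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim., 38 (2000), 431–446.
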